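# THE SMALLEST ADMISSIBLE SHIFT IN THE HESSIAN PRECONDITIONER FOR ROTATIONAL BOSE–EINSTEIN CONDENSATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Xue [*SIAM J. Sci. Comput.*, 46 (2024)] precondition the rotational Gross–Pitaevskii problem by factorizing a shifted Hessian $H_p+\sigma I$. Their default is $\sigma=(E+\lambda)/2$, where $E$ is the energy and $\lambda$ the chemical potential, and their analysis favors $\sigma$ near zero. We ask how far $\sigma$ can be lowered before positive definiteness is lost. For repulsive interaction and a nonnegative linear Hamiltonian, we give an explicit function $\sigma_*\le(4/\sqrt3-2)\lambda$ of $E$ and $\lambda$ such that every larger shift works at every local minimizer, continuous or discrete. Ground states of smooth two-dimensional (2D) traps with weak interaction show that this function is optimal. In this class, the default can therefore be multiplied by $0.35$, but not by $0.3499$. We also prove that $H_p$ is indefinite at weakly interacting ground states of slightly anisotropic 2D harmonic traps during the entry of the first vortex, so the shift cannot tend to zero there. Finally, for the continuous 2D problem with a nonnegative linear Hamiltonian and interaction strength $\eta$, every shift above $4\lambda\sqrt{\pi/\eta}$ works.

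**Key words.** Bose–Einstein condensation, ground states, Hessian preconditioner, optimal shift, lowest Landau level

**MSC codes.** 65F08, 65K10, 35Q55, 35P30

## 1. Introduction.

A rotating Bose–Einstein condensate (BEC) at zero temperature is modeled by a wave function that minimizes the Gross–Pitaevskii energy

$$
E(\phi)=\int \bar\phi A\phi+\frac\eta2\int|\phi|^4,\qquad A=-\frac12\Delta+V-\Omega L_z,\tag{1.1}
$$

subject to $\|\phi\|=1$ in $L^2(\mathbb R^d)$, $d=2,3$. The trap is $V$, the rotational speed is $\Omega$, the interaction strength is $\eta>0$, and $L_z=i(y\partial_x-x\partial_y)$. Preconditioned conjugate gradient (PCG) methods are among the most effective solvers for this problem [2].

Zhang and Xue [14] formulate PCG in real arithmetic and build its preconditioner from $M_p=H_p+\sigma I$. Here $H_p$ is half the Hessian of $E(\phi)-\lambda\|\phi\|^2$, and $\lambda$ is the chemical potential. Their ideal preconditioner uses the exact Cholesky factor of $M_p$, so it requires $M_p\succ0$. In [14, section 7], $H_p$ is treated as positive semidefinite, and a clustered spectrum is obtained for small $\sigma$. The stated default for computations is the much larger value $\sigma_{\rm def}=(E+\lambda)/2$. How far the ideal method can be improved by lowering the shift thus depends on the bottom of the spectrum of $H_p$.

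Without rotation, $H_p\succeq0$ at the ground state, because $\lambda$ is the lowest eigenvalue of $A+\eta|\phi|^2$; see [5], and [15] for a recent Hessian-based design of metrics. With rotation this argument fails, and minimality gives $H_p\succeq0$ only on the tangent space of the sphere. The local theory of Feng and Tang [8] and of Feng, Henning, and Tang [7] is built on this tangential property, while the preconditioners in [8] must be coercive on the whole space. Liu, Wang, and Zhao [11] give numerical examples of energy ground states that are not global minimizers of $E(\phi)-\lambda\|\phi\|^2$, which leaves the sign of $H_p$ undecided. We know of no earlier proof that $H_p$ can be indefinite at a repulsive ground state, and of no sharp improvement on the immediate bound $H_p\succeq A-\lambda I$.

In this paper, we find the optimal shift among all rules that use only $E$, $\lambda$, and a lower bound for $A$. The matching examples are global minimizers of (1.1). We then show that indefiniteness occurs in the trap family used in [14], and that knowledge of $\eta$ permits much smaller shifts under strong interaction. All results concern positive definiteness of $M_p$. Breakdown of incomplete factorizations is a separate matter that we do not study.

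Section 2 fixes the notation. Section 3 derives the shift, and section 4 proves its optimality. Section 5 treats harmonic and harmonic plus quartic traps, and section 6 treats strong interaction. Conclusions are in section 7.

## 2. Problem description and the critical shift.

We use the real inner product $\langle u,v\rangle=\operatorname{Re}\int\bar uv$. For a symmetric operator $B$, we write $B(u,v)$ for its real bilinear form and $B[u]=B(u,u)$. Two settings are considered.

In the *continuous problem*, $V$ is continuous, and the effective potential $U=V-\frac12\Omega^2(x^2+y^2)$ tends to $+\infty$ at infinity. With $\mathbf a=\Omega(-y,x)$, extended by zero in the third direction,

$$
A[u]=\frac12\int|(-i\nabla-\mathbf a)u|^2+\int U|u|^2 .
$$

By the diamagnetic inequality $|\nabla|u||\le|(-i\nabla-\mathbf a)u|$ and the Sobolev and Rellich theorems [10], the form domain of $A$ embeds compactly in $L^2\cap L^4$. Test functions are always taken in this domain.

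In the *discrete problem*, $A$ is any Hermitian matrix, and $\int$ means $h^d\sum$. This covers the pseudo-spectral and finite difference schemes of [14].

Let $\|\phi\|=1$ and $A\phi+\eta|\phi|^2\phi=\lambda\phi$. The operator $H=H_p$ of [14, (4.4)] has the quadratic form

$$
H[v]=A[v]-\lambda\|v\|^2+\eta\int|\phi|^2|v|^2+2\eta\int(\operatorname{Re}\bar\phi v)^2.\tag{2.1}
$$

We call $\phi$ *stable* if $H[v]\ge0$ whenever $\langle\phi,v\rangle=0$. Every local minimizer is stable. A *ground state* is a global minimizer.

Fix a number $\ell$ with $A\succeq\ell I$. In the continuous problem, $\ell=\min U$ is one choice. Put

$$
m=\eta\int|\phi|^4=2(\lambda-E),\qquad k=A[\phi]-\ell=2E-\lambda-\ell,\qquad \mu=m+k=\lambda-\ell .
$$

Then $m>0$ and $k\ge0$. The equation for $\phi$ gives

$$
H(i\phi,v)=0,\qquad H(\phi,v)=2\eta\int|\phi|^2\operatorname{Re}\bar\phi v,\qquad H[\phi]=2m.\tag{2.2}
$$

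The *critical shift* is

$$
\sigma_0=-\inf_{\|v\|=1}H[v]\ge0 ,
$$

so that $M_p\succ0$ exactly when $\sigma>\sigma_0$.

Let $Pv=v-\alpha\phi$, where $\alpha=\int\bar\phi v$. This is the projector of [14], and by (2.2),

$$
H[Pv]=H[v]-2(\operatorname{Re}\alpha)H(\phi,v)+2m(\operatorname{Re}\alpha)^2.\tag{2.3}
$$

Let $\Gamma$ be the lowest eigenvalue of $PHP$ on the range of $P$. On that range, $(PM_pP)^{-1}PHP$ has the eigenvalues $\gamma/(\gamma+\sigma)$, where $\gamma$ runs through those of $PHP$. For a continuous problem with $\Gamma>0$, its condition number is therefore

$$
1+\sigma/\Gamma.\tag{2.4}
$$

## 3. A shift determined by the energy and the chemical potential.

Define

$$
\sigma_*(m,k)=\sqrt{m^2+\frac{4mk(m+k)}{m+4k}}-m,\qquad c_*=\frac4{\sqrt3}-2=0.3094\ldots\tag{3.1}
$$

PCG already computes $E$ and $\lambda$, so $\sigma_*$ is available at no further cost once $\ell$ is known.

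**THEOREM 3.1.** *Every stable state of the continuous or discrete problem satisfies*

$$
\sigma_0\le\sigma_*(m,k)\le c_*\mu .
$$

*The second inequality is an equality exactly when $m=(1-1/\sqrt3)\mu$.*

*Proof.* The number $\sigma_*$ is the nonnegative solution of

$$
\sigma_*(\sigma_*+2m)=\frac{4mk\mu}{m+4k}.\tag{3.2}
$$

For the second inequality we may take $\mu=1$, by homogeneity. The inequality and its equality case then follow from the identity

$$
(4-3m)\,c_*(c_*+2m)-4m(1-m)=(16-8\sqrt3)\left(m-1+\tfrac1{\sqrt3}\right)^2 .
$$

For the first inequality, let $w$ be a unit vector with $\int\bar\phi w=0$, and put

$$
s=H[w],\quad b=H(\phi,w),\quad X=\eta\int(\operatorname{Re}\bar\phi w)^2,\quad Y=\eta\int(\operatorname{Im}\bar\phi w)^2 .
$$

Both $w$ and $iw$ are tangent to the sphere. Only the last term of (2.1) changes when $w$ is replaced by $iw$, so stability gives

$$
s\ge0,\qquad H[iw]=s-2X+2Y\ge0 .
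$$

By (2.2) and the Cauchy–Schwarz inequality, $b^2\le4mX$. Consequently,

$$
(A-\ell)[w]=\mu+s-3X-Y\le\mu+\tfrac32s-4X\le\mu+\tfrac32s-b^2/m .
$$

The equation for $\phi$ gives $(A-\ell)(\phi,w)=-b/2$. The Cauchy–Schwarz inequality for the nonnegative form $A-\ell$ now yields

$$
b^2/4\le k\left(\mu+\tfrac32s-b^2/m\right).
$$

We solve for $b^2$, and use (3.2) together with $3\sigma_*\le2\mu$:

$$
b^2\le\frac{4mk\mu}{m+4k}\left(1+\frac{3s}{2\mu}\right)=(2m+\sigma_*)\left(\sigma_*+\frac{3\sigma_*}{2\mu}s\right)\le(2m+\sigma_*)(s+\sigma_*).
$$

Thus $H+\sigma_*I\succeq0$ on the real span of $\phi$ and $w$. Every vector is a real combination of $\phi$, $i\phi$, and some such $w$. Since $i\phi$ lies in the kernel of $H$, the theorem follows. $\square$

**COROLLARY 3.2.** *If $A\succeq0$, then $H_p+0.35\,\sigma_{\rm def}I\succ0$ at every stable state.*

*Proof.* Take $\ell=0$ and normalize $\lambda=1$. Then $\sigma=0.35\,\sigma_{\rm def}=7(4-m)/80$, and

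$$
6400\left[(4-3m)\sigma(\sigma+2m)-4m(1-m)\right]=3213\,m\left(m-\tfrac12\right)^2+\left(12265m^2-12403.25\,m+3136\right).
$$

The last quadratic has negative discriminant. Hence $\sigma>\sigma_*$ by (3.2). $\square$

In a discrete problem, continuity extends $M_p\succ0$ to all iterates sufficiently close to the stable state.

## 4. Optimality of the shift.

The proof of Theorem 3.1 uses neither global minimality nor the differential structure of $A$. These additional properties do not improve the bound.

**THEOREM 4.1.** *Let $m,k,\beta>0$ and $\sigma<\sigma_*(m,k)$. There are $\eta,\Omega>0$ and a 2D trap $V$, with $A\succ0$, for which the continuous problem has a ground state satisfying*

$$
E=k+m/2,\qquad\lambda=k+m,\qquad\sigma_0>\sigma,\qquad0<\Gamma<\beta .
$$

*The trap is the sum of an isotropic harmonic potential, a constant, and a smooth function of compact support.*

**COROLLARY 4.2.** *The following hold already for ground states of smooth 2D traps.*

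(i) *Under the assumption $A\succeq0$, the constant $c_*$ cannot be lowered, and $0.35$ in Corollary 3.2 cannot be replaced by $0.3499$.*

(ii) *Under the same assumption, the infimum of the condition number (2.4) over all shifts with $M_p\succ0$ can be arbitrarily large.*

(iii) *Without a prescribed lower bound for $A$, no shift depending only on $E$ and $\lambda$ ensures $M_p\succ0$.*

*Proof.* For (i), use the equality case in Theorem 3.1, and note that $m=k$ gives $\sigma_*/\sigma_{\rm def}=\frac87(\sqrt{0.65}-0.5)>0.3499$. For (ii), fix $\sigma>0$ and let $\beta\to0$. For (iii), fix $m$ and let $k\to\infty$, so that $\sigma_*\to\infty$. Adding a constant to $V$ gives $E$ any prescribed value without changing $H$ or $\lambda-E$. $\square$

To prove Theorem 4.1, we construct an extremal energy on $\mathbb C^2$ and then reproduce it with a trap.

### 4.1. A model with two modes.

Let $\delta,G>0$, $\mu=m+k$, and $t=\sqrt{k\mu/(m(m+4k))}$. For $c\in\mathbb C^2$, define

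$$
A_0=\begin{pmatrix}k&mt\\ mt&\mu+\delta-4mt^2\end{pmatrix},\qquad l_\pm(c)=\left(\tfrac m2\right)^{1/4}\big(c_1-(1\pm i)tc_2\big),\qquad l_0(c)=G^{1/4}c_2 .
$$

Since $\det A_0=k\delta$, we have $A_0\succ0$. Put

$$
q=|l_+|^4+|l_-|^4+|l_0|^4,\qquad\mathcal E(c)=c^*A_0c+\tfrac12q(c),\qquad c^0=(1,0)^T .
$$

The analogue of (2.1) at $c^0$ is $\mathcal H[v]=v^*A_0v-\mu|v|^2+\frac14D^2q(c^0)[v,v]$.

**LEMMA 4.3.** *For sufficiently large $G$, the vector $c^0$ is the unique minimizer of $\mathcal E$ on the unit sphere, up to phase. Moreover, for $v_1\in\mathbb R$ and $v_2\in\mathbb C$,*

$$
\mathcal H[v]=2mv_1^2-4mt\,v_1\operatorname{Re}v_2+\delta|v_2|^2.\tag{4.1}
$$

*In particular, $\mathcal H[v]\le-\sigma_*(m,k)+\delta$ for some unit vector $v$.*

*Proof.* For $|c|=1$, write $s=|c_2|^2$ and $\bar c_1c_2=\xi+i\xi'$. Then $\xi^2+\xi'^2=s(1-s)$ and

$$
|c_1-(1\pm i)tc_2|^2=1+(2t^2-1)s-2t\xi\pm2t\xi' .
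$$

Substitution gives

$$
\mathcal E(c)=k+\frac m2+\delta s-2mt(2t^2-1)s\xi+\frac12\left[G+m(2t^2-1)^2-4mt^2\right]s^2 .
$$

Since $|\xi|\le\sqrt s$, this is at least $k+m/2+\delta s/2$ for large $G$.

For real $v_1$, direct expansion gives

$$
\tfrac14D^2q(c^0)[v,v]=m\left(3v_1^2-6t\,v_1\operatorname{Re}v_2+4t^2|v_2|^2\right),
$$

which proves (4.1). For $\delta=0$, the lowest eigenvalue of (4.1) is $m-\sqrt{m^2+4m^2t^2}=-\sigma_*$. $\square$

### 4.2. Realization by a trap.

Write $z=x+iy$. The Landau Hamiltonian

$$
A_L=-\tfrac12\Delta+\tfrac12|z|^2-L_z-1
$$

has spectrum $\{0,2,4,\dots\}$. Its kernel $\mathcal L$, the lowest Landau level, consists of the $L^2$ functions $f(z)e^{-|z|^2/2}$ with $f$ entire. An orthonormal basis is $e_n=z^ne^{-|z|^2/2}/\sqrt{\pi n!}$. Let $\Pi$ be the orthogonal projector onto $\mathcal L$. The unitary magnetic translations

$$
(T_b\psi)(z)=e^{-i\operatorname{Im}(\bar bz)}\psi(z+b)
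$$

commute with $A_L$. They send the entire factor $f(z)$ to $f(z+b)e^{-\bar bz-|b|^2/2}$. The norm $\|\psi\|_*^2=A_L[\psi]+\|\psi\|^2$ controls the $L^4$ norm, by the diamagnetic inequality.

Reduction of (1.1) to $\mathcal L$ is a standard device; see, e.g., [1]. We combine it with a density property of Toeplitz operators due to Berger and Coburn [3].

**LEMMA 4.4.** *Every compact self-adjoint operator on $\mathcal L$ is a norm limit of operators $\Pi f\Pi$ with real $f\in C_c^\infty(\mathbb R^2)$.*

*Proof.* See Appendix A. $\square$

*Proof of Theorem 4.1.* Fix the model of Lemma 4.3.

*Step 1: the quartic term.* Choose $\theta>0$ so small that $R=(I-\theta^2\sum l^*l)^{1/2}$ exists, where the sum runs over the three linear forms. Then

$$
c\mapsto\big(\theta l_+(c),\ \theta l_-(c),\ \theta l_0(c),\ Rc\big)
$$

is an isometry from $\mathbb C^2$ into $\mathbb C^5$. Consider the five functions

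$$
e_0,\quad T_je_0,\quad T_{2j}e_0,\quad e_n,\quad e_{n+1}.
$$

If $n=n(j)$ grows fast enough, their Gram matrix tends to $I$ as $j\to\infty$. Orthonormalization therefore changes them by $o(1)$ in $L^2\cap L^4$. Taking the resulting functions as the coordinate vectors of $\mathbb C^5$, we obtain complex-linear isometries $J_j:\mathbb C^2\to\mathcal L$.

We have $2\pi\|e_n\|_4^4=4^{-n}\binom{2n}{n}$, which equals $1$ for $n=0$ and tends to $0$. The three Gaussians separate as $j\to\infty$. Hence, with $g=2\pi/\theta^4$,

$$
g\int|J_jc|^4\longrightarrow q(c).\tag{4.2}
$$

These are real quartic polynomials, so their derivatives also converge, uniformly on bounded sets.

*Step 2: the quadratic term.* By Lemma 4.4, there is a real $f_j\in C_c^\infty$ with

$$
\|\Pi f_j\Pi-J_j(A_0-jI)J_j^*\|\le1/j .
$$

Choose $\omega_j>0$ with $\omega_j\|zJ_jc\|^2\le|c|^2/j$ for all $c$, and set

$$
W_j=j+f_j+\omega_j|z|^2,\qquad B_j=\varepsilon_j^{-1}A_L+W_j .
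$$

For any $\varepsilon_j>0$,

$$
\big|B_j[J_jc]-c^*A_0c\big|\le2|c|^2/j.\tag{4.3}
$$

Write $\psi=u+r$ with $u=\Pi\psi$. Since $f_j$ is bounded, there is $C_j$ such that

$$
\int f_j|\psi|^2\ge\int f_j|u|^2-\|u\|^2/j-C_j\|r\|^2 .
$$

Also $A_L[\psi]\ge\frac23\|r\|_*^2$. We can therefore fix $\varepsilon_j$ so small that, for all $\psi$ and $c=J_j^*\psi$,

$$
B_j[\psi]\ge c^*A_0c+j\|\psi-J_jc\|_*^2-2\|\psi\|^2/j.\tag{4.4}
$$

In particular, $B_j\succ0$ for large $j$.

*Step 3: the ground states.* Take

$$
\Omega=1,\qquad\eta=\varepsilon_jg,\qquad V=\tfrac12|z|^2-1+\varepsilon_jW_j ,
$$

so that $A=\varepsilon_jB_j$. Let $\phi_j$ be any ground state, with energy $E_j$, chemical potential $\lambda_j$, and Hessian $H_j$. Put $c^{(j)}=J_j^*\phi_j$.

The trial function $J_jc^0$ gives $E_j/\varepsilon_j\le\mathcal E(c^0)+o(1)$. By (4.4), it follows that $\|\phi_j-J_jc^{(j)}\|_*\to0$. Thus $|c^{(j)}|\to1$, and (4.2) and (4.4) give $E_j/\varepsilon_j\ge\mathcal E(c^{(j)})-o(1)$. Lemma 4.3 now shows that $c^{(j)}\to c^0$ after a choice of phases. Consequently,

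$$
E_j/\varepsilon_j\to k+m/2,\qquad\lambda_j/\varepsilon_j\to\mu,\qquad H_j[J_jv]/\varepsilon_j\to\mathcal H[v].
$$

The last limit implies $\liminf\sigma_0(\phi_j)/\varepsilon_j\ge\sigma_*-\delta$.

We claim that $\Gamma(\phi_j)/\varepsilon_j\to\delta$. Formula (2.3) with $v=J_j(0,1)^T$ gives the upper bound. For the lower bound, let $w_j$ be a unit vector attaining $\Gamma(\phi_j)$, and put $v^{(j)}=J_j^*w_j$. Since $B_j[w_j]$ is bounded above, (4.4) gives $\|w_j-J_jv^{(j)}\|_*\to0$. Hence $|v^{(j)}|\to1$. The first component of $v^{(j)}$ tends to zero, because $\int\bar\phi_jw_j=0$. By (4.2) and (4.4),

$$
H_j[w_j]/\varepsilon_j\ge\mathcal H[v^{(j)}]-o(1)=\delta-o(1).
$$

*Step 4: normalization.* Carry out Steps 1–3 with some $k'<k$ in place of $k$ and with $\delta<\beta$, chosen so that $\sigma_*(m,k')-\delta>\sigma$. The dilation

$$
\phi\mapsto\varrho\,\phi(\varrho\,\cdot),\qquad V\mapsto\varrho^2V(\varrho\,\cdot),\qquad\Omega\mapsto\varrho^2\Omega
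$$

leaves $\eta$ unchanged and multiplies $E$, $\lambda$, $\sigma_0$, and $\Gamma$ by $\varrho^2$. Choose $\varrho$ so that $2(\lambda-E)=m$. Then $\varrho^2\varepsilon_j\to1$. For large $j$ we obtain $A\succ0$, $A[\phi]<k$, $\sigma_0>\sigma$, and $0<\Gamma<\beta$. Finally, add the positive constant $k-A[\phi]$ to $V$. $\square$

## 5. Indefinite Hessians in harmonic plus quartic traps.

The traps of section 4 are specially designed. We now turn to the family [14, (8.1)]. Fix $s\in(0,1)$ and $\kappa_0\ge0$, put $\tau=\frac1{2s}-1$, and consider

$$
\begin{gathered}
\Omega=1,\qquad\eta=4\pi\varepsilon,\qquad V=\tfrac12|z|^2+\varepsilon W_\delta,\\
W_\delta=\tfrac12|z|^2+\delta\left(\tau|z|^2+x^2-y^2\right)+\kappa_0\delta^2|z|^4 .
\end{gathered}\tag{5.1}
$$

The trap is harmonic when $\kappa_0=0$. These parameters describe the entry of the first vortex into a slightly anisotropic condensate, a regime studied in the physics literature in [6].

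**THEOREM 5.1.** *Let $\beta>0$. For every sufficiently small $\delta>0$ there is $\varepsilon_0>0$ such that, for $0<\varepsilon<\varepsilon_0$, every ground state of the continuous problem (5.1) satisfies*

$$
\frac{\sigma_0}\varepsilon>\sqrt{(2-s^2)^2+\frac{2s^2(1-s)}{1-2s+4s^2}}-(2-s^2)-\beta,\qquad\left|\frac m\varepsilon-(2-s^2)\right|<\beta,\qquad\frac\Gamma\varepsilon<\beta .
$$

For example, $s=1/2$ and small $\beta$ give $\sigma_0>0.08(\lambda-E)$, because $2(\sqrt{53}-7)/7>0.08$. Such ground states are saddle points of $E(\phi)-\lambda\|\phi\|^2$, although the interaction is repulsive.

The proof uses the functionals

$$
F_\delta(\psi)=\int W_\delta|\psi|^2+2\pi\int|\psi|^4,\qquad\delta\ge0 .
$$

The degeneracy of $F_0$ on $\mathcal L$ described next is known; see [4, 9, 13]. We include a proof because the full set of minimizers is needed.

**LEMMA 5.2.** *The minimum of $F_0$ on the unit sphere of $\mathcal L$ is $3/2$. The minimizers are the functions $\psi=T_b(c_0e_0+c_1e_1)$ with $|c_0|^2+|c_1|^2=1$ and $b=c_0\bar c_1$. They satisfy*

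$$
\int|z|^2|\psi|^2=1+|c_1|^4,\qquad\int z^2|\psi|^2=-b^2,\qquad4\pi\int|\psi|^4=2-|c_1|^4.\tag{5.2}
$$

*Proof.* Put $Z=(z_1+z_2)/\sqrt2$ and $\zeta=(z_1-z_2)/\sqrt2$. Since $\psi(z_1)\psi(z_2)$ is even in $\zeta$, it has an expansion

$$
\psi(z_1)\psi(z_2)=\sum_{j\ge0}\Psi_j(Z)e_{2j}(\zeta).
$$

The numbers $p_j=\|\Psi_j\|^2$ sum to one. Setting $\zeta=0$ gives $p_0=2\pi\int|\psi|^4$. With $Q=\int z|\psi|^2$, the second moment of $\zeta$ gives

$$
\sum_j(2j+1)p_j=\int|z|^2|\psi|^2-|Q|^2 .
$$

Therefore

$$
F_0(\psi)=\frac32+\frac12|Q|^2+\sum_{j\ge2}(j-1)p_j .
$$

Let $f$ be the entire factor of $\psi$. The last sum vanishes exactly when $f(u+t)f(u-t)$ is a polynomial of degree at most two in $t$ for every $u$. In that case $f$ has at most one zero. Since $f$ has order at most two, Hadamard's factorization theorem gives $f=(\alpha+\alpha'z)e^{\gamma z+\gamma'z^2}$. For such $f$, the polynomial condition holds exactly when $\gamma'=0$, that is, when $\psi=T_b(c_0e_0+c_1e_1)$ for some $b$.

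The density $|c_0e_0+c_1e_1|^2$ has moments $c_0\bar c_1$, $0$, and $1+|c_1|^2$ against $z$, $z^2$, and $|z|^2$, respectively. Thus $Q=0$ means $b=c_0\bar c_1$, and translation gives the first two identities in (5.2). The third follows from $F_0=3/2$. $\square$

*Proof of Theorem 5.1.* *Step 1: the limit $\varepsilon\to0$.* Fix $\delta$ so small that $W_\delta\ge|z|^2/4$. For unit vectors, $E(\psi)=1+A_L[\psi]+\varepsilon F_\delta(\psi)$. A ground state therefore satisfies

$$
\varepsilon^{-1}A_L[\phi]+F_\delta(\phi)\le\inf_{\psi\in\mathcal L,\ \|\psi\|=1}F_\delta(\psi).
$$

This bounds $\phi$ in $H^1$ and $z\phi$ in $L^2$. Every sequence of ground states with $\varepsilon\to0$ thus has a subsequence converging in $L^2\cap L^4$ to a unit vector $\psi\in\mathcal L$. By Fatou's lemma, $\psi$ minimizes $F_\delta$ on the unit sphere of $\mathcal L$, and

$$
(\lambda-1)/\varepsilon\to\Lambda:=F_\delta(\psi)+2\pi\int|\psi|^4 .
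$$

For each fixed $v\in\mathcal L$ with Gaussian decay, $H[v]/\varepsilon$ converges to

$$
H_{\delta,\psi}[v]=\int(W_\delta-\Lambda)|v|^2+4\pi\int\left(|\psi|^2|v|^2+2(\operatorname{Re}\bar\psi v)^2\right).\tag{5.3}
$$

*Step 2: the limit $\delta\to0$.* Let $\psi^\delta$ be any minimizers from Step 1, and put

$$
K(\psi)=\int(\tau|z|^2+\operatorname{Re}z^2)|\psi|^2 .
$$

Let $K_{\min}$ be the minimum of $K$ over the minimizers in Lemma 5.2. Comparison with a function attaining $K_{\min}$ gives

$$
F_0(\psi^\delta)+\delta K(\psi^\delta)\le F_\delta(\psi^\delta)\le\tfrac32+\delta K_{\min}+O(\delta^2).
$$

The second moments of $\psi^\delta$ are bounded. Hence $F_0(\psi^\delta)$ and $F_\delta(\psi^\delta)$ tend to $3/2$, and $\limsup K(\psi^\delta)\le K_{\min}$.

Along a subsequence, $\psi^\delta$ converges in $L^2\cap L^4$ to a minimizer $\psi$ of $F_0$. Convergence of $F_0$ forces convergence of the second moments, so $z\psi^\delta\to z\psi$ in $L^2$. Therefore $K(\psi)=K_{\min}$.

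By (5.2), $K=\tau(1+|c_1|^4)-\operatorname{Re}b^2$ on the minimizers of $F_0$, where $|b|^2=|c_1|^2(1-|c_1|^2)$. This is least exactly when $b$ is real and $|c_1|^2=1/(2\tau+2)=s$. Up to phase and the symmetry $z\mapsto-z$ of (5.1), the limit is

$$
\psi_s=T_b\left(\sqrt{1-s}\,e_0+\sqrt s\,e_1\right),\qquad b=\sqrt{s(1-s)} .
$$

On each fixed test function, the forms (5.3) converge to $H_0:=H_{0,\psi_s}$.

*Step 3: the limiting Hessian.* Now regard $\psi_s$ as a curve of constrained minimizers of $F_0$, with derivative $\psi_s'$. Since $F_0$ is constant on this curve, $H_0[\psi_s']=0$. The identities (2.2) hold for $H_0$ on $\mathcal L$. Together with (5.2), they give

$$
H_0[\psi_s]=2(2-s^2),\qquad H_0(\psi_s,\psi_s')=\frac12\frac d{ds}\left(4\pi\int|\psi_s|^4\right)=-s .
$$

For real $b$, we have $\frac d{db}T_be_n=T_b(\sqrt n\,e_{n-1}-\sqrt{n+1}\,e_{n+1})$. It follows that

$$
\psi_s'=\frac1{2b}T_b\left(2s\left(-\sqrt s\,e_0+\sqrt{1-s}\,e_1\right)-(1-2s)\sqrt{2s}\,e_2\right).
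$$

Thus $\int\bar\psi_s\psi_s'=0$ and $\|\psi_s'\|^2=(1-2s+4s^2)/(2(1-s))$. In the orthonormal pair $\psi_s$, $\psi_s'/\|\psi_s'\|$, the form $H_0$ has the matrix

$$
\begin{pmatrix}2(2-s^2)&-s/\|\psi_s'\|\\-s/\|\psi_s'\|&0\end{pmatrix}.
$$

Its lowest eigenvector, used as a test function, gives the stated bound on $\sigma_0$ in the iterated limit. The bound on $m$ follows from (5.2), and that on $\Gamma$ from (2.3) with $v=\psi_s'$. The sequences in Steps 1 and 2 were arbitrary, so the bounds hold for all ground states. $\square$

*Remark.* The negative eigenvalue survives conforming discretization. Take increasing finite-dimensional complex subspaces whose union is dense in the form domain. Their energy minimizers form a minimizing sequence, so they converge along subsequences to ground states, together with their chemical potentials. Approximating a negative direction shows that the Galerkin Hessians are indefinite on all sufficiently large subspaces.

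If double wells are allowed, indefiniteness is not confined to small $\eta$.

**COROLLARY 5.3.** *For every $\eta>0$ there is a continuous 2D trap such that, with $\Omega=1$, every ground state has $\sigma_0>0$.*

*Proof.* See Appendix A. $\square$

## 6. Smaller shifts under strong interaction.

Stability allows at most one negative eigenvalue. In the continuous problem, this forces the corresponding eigenfunction to concentrate on the length scale $\sigma_0^{-1/2}$. The eigenfunction must also overlap with $\phi$, which strong repulsion spreads out. These two requirements limit $\sigma_0$.

**THEOREM 6.1.** *Let $C_2=16\pi$ and $C_3=25\pi^2$. Every stable state of the continuous problem in dimension $d\in\{2,3\}$ satisfies*

$$
\eta\,\sigma_0^{1+d/2}\le C_d\,\mu^2\tag{6.1}
$$

*and*

$$
\eta\,\sigma_0^{2+d/2}\le C_d\,m(\sigma_0+m)^2.\tag{6.2}
$$

*Proof.* Suppose $\sigma:=\sigma_0>0$. By compactness, $H$ has a unit eigenfunction $v$ with eigenvalue $-\sigma$. Put $a=\langle\phi,v\rangle$. Stability gives $0\le H[v-a\phi]=-\sigma+2\sigma a^2+2ma^2$, that is,

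$$
\sigma\le2(\sigma+m)a^2.\tag{6.3}
$$

Moreover, $H\succeq0$ on the real orthogonal complement of $v$. Otherwise $H$ would be negative definite on a real plane, and that plane would contain a nonzero tangent vector.

For real bounded Lipschitz $f$, the product rule gives

$$
A[fu]=A(u,f^2u)+\frac12\int|\nabla f|^2|u|^2.\tag{6.4}
$$

The same identity holds for $H$, because its other terms are pointwise. Write $\mathbb E$ and $\operatorname{Var}$ for the mean and variance under the probability density $|v|^2$. Applying (6.4) to $H[(f-\mathbb Ef)v]\ge0$ yields

$$
2\sigma\operatorname{Var}f\le\mathbb E|\nabla f|^2 .
$$

As in the Payne–Pólya–Weinberger argument [12], we apply this to the coordinate functions. We then apply it to $r^2$, where $r=|\mathbf x-\mathbb E\mathbf x|$. Both steps are justified by truncation and Fatou's lemma, and they give

$$
\mathbb Er^2\le\frac d{2\sigma},\qquad\operatorname{Var}(r^2)\le\frac d{\sigma^2}.
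$$

Hence the function $\chi=(1+\sigma r^2)^{-1}$ satisfies

$$
\mathbb E\chi^{-1}\le1+\frac d2,\quad\mathbb E\chi^{-2}\le\Big(1+\frac d2\Big)^2+d,\quad\int\chi^2=\frac{\pi^{d-1}}{\sigma^{d/2}},\quad|\nabla\chi|^2\le\sigma\chi^2.\tag{6.5}
$$

By Hölder's inequality,

$$
a^4\le\int|\phi|^4\cdot\int\chi^2\cdot(\mathbb E\chi^{-1})^2\le\frac m\eta\,\frac{\pi^{d-1}}{\sigma^{d/2}}\Big(1+\frac d2\Big)^2 .
$$

Inserting this into the square of (6.3) proves (6.2).

Next apply (6.4) to $(A-\ell)[\chi\phi]\ge0$ and use the equation for $\phi$. This gives

$$
\eta\int\chi^2|\phi|^4\le(\mu+\sigma/2)\int\chi^2|\phi|^2 .
$$

Since $(\int\chi^2|\phi|^2)^2\le\int\chi^2\cdot\int\chi^2|\phi|^4$, we obtain $\eta\int\chi^2|\phi|^2\le(\mu+\sigma/2)\int\chi^2$. Also $a^2\le\int\chi^2|\phi|^2\cdot\mathbb E\chi^{-2}$. Thus (6.3) and (6.5) imply

$$
\eta\sigma^{1+d/2}\le2\pi^{d-1}\Big[\Big(1+\frac d2\Big)^2+d\Big](\sigma+m)(\mu+\sigma/2).
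$$

By Theorem 3.1, $\mu+\sigma/2\le2\mu/\sqrt3$ and $(\sigma+m)^2\le m^2+4mk\le4\mu^2/3$. The right side is therefore at most $16\pi\mu^2$ for $d=2$, and at most $\frac{74}3\pi^2\mu^2$ for $d=3$. This proves (6.1). $\square$

We note three consequences for the continuous problem.

First, let $d=2$ and $A\succeq0$. Since $\sigma_{\rm def}\ge3\lambda/4$, Corollary 3.2 and (6.1) give $M_p\succ0$ at every stable state for

$$
\sigma=\min\{0.35,\ 10/\sqrt\eta\}\,\sigma_{\rm def}.
$$

Second, fix a harmonic trap and a rotational speed below its transverse frequencies, and let $\eta\to\infty$. At ground states, $E$, $\lambda$, and $\sigma_{\rm def}$ have the Thomas–Fermi order $\eta^{2/(d+2)}$. In contrast, (6.1) gives $\sigma_0=O(1)$ for $d=2$ and $\sigma_0=O(\eta^{-2/25})$ for $d=3$.

Third, (6.2) requires no lower bound for $A$. This matters for fast rotation, where the energies reported in [14] are negative. For $d=2$, the ratio $t=\sigma_0/m$ satisfies $t^3/(1+t)^2\le16\pi/\eta$. If $\eta\ge10^4$, then $t<0.2$. The shift $\sigma=0.4(\lambda-E)$ then works at every stable state, for every confining trap and rotational speed.

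## 7. Conclusions.

Among rules based only on the energy, the chemical potential, and a lower bound for the linear Hamiltonian, (3.1) is the exact threshold for positive definiteness of the shifted Hessian. The small-shift regime of [14] is unavailable at some ground states, even in harmonic traps. Under strong interaction, on the other hand, the continuous 2D problem with $A\succeq0$ admits a shift smaller than the default by a factor of order $\sqrt\eta$.

We have not proved that the powers of $\eta$ in Theorem 6.1 are optimal. Nor have we transferred sections 4–6 to finite difference or pseudo-spectral grids. The obstruction consists of a single negative eigenvalue, so it does not exclude smaller shifts in methods that use an indefinite factorization.

## Appendix A.

**Proof of Lemma 4.4.** Suppose the statement fails. By the Hahn–Banach theorem, there is a nonzero self-adjoint trace class operator $S$ on $\mathcal L$ with $\operatorname{tr}(S\,\Pi f\Pi)=0$ for all real $f\in C_c^\infty$. Let $s_i$ be its eigenvalues and $f_i(z)e^{-|z|^2/2}$ its orthonormal eigenfunctions. Since $|f_i(z)|\le\pi^{-1/2}e^{|z|^2/2}$, the function

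$$
\Phi(z,w)=\sum_is_if_i(z)\overline{f_i(\bar w)}
$$

is entire on $\mathbb C^2$. The trace condition says that $\Phi(z,\bar z)=0$ for all $z$. Differentiation in $z$ and $\bar z$ shows that every Taylor coefficient of $\Phi$ vanishes. The integral kernel of $S$ is then zero, a contradiction. $\square$

**Proof of Corollary 5.3.** Replacing $\phi$ by $\sqrt\eta\,\phi$ gives a problem with interaction strength $1$ and mass $\eta$, with the same $H$. We use this normalization. The idea is to store all but a small part of the mass in a second, stiff well.

Theorem 5.1 supplies an effective potential $U_1$ and a mass $N_0\in(0,\eta)$ at which all ground states have $\sigma_0>0$. By compactness of ground states, the same holds for all masses in a neighborhood $I\subset(0,\eta)$ of $N_0$. Let $E_1(N)$ be the minimum energy in this well at mass $N$. It is bounded on $[0,\eta]$.

Let $e(N)$ be the minimum of $\frac12\int(|\nabla\psi|^2+|z|^2|\psi|^2+|\psi|^4)$ at mass $N$. The function $e$ is strictly convex, since for $\psi\ge0$ the functional is strictly convex in $\psi^2$ [10]. Let $p$ be a subgradient of $e$ at $\eta-N_0$, and take the effective potential

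$$
U_2=\tfrac12\omega^2|z|^2-p\omega .
$$

For $\Omega=1$, its minimum energy satisfies

$$
E_2(N)=\omega\big(e(N)-pN\big)+O(1/\omega)
$$

uniformly on $[0,\eta]$. The lower bound follows from the diamagnetic inequality and dilation, and the upper bound from the dilated real minimizer of $e(N)$. By strict convexity, we can fix $\omega$ so large that every minimizer of $E_1(N)+E_2(\eta-N)$ lies in $I$.

Now put $U(z)=\min\{U_1(z),U_2(z-b)\}$ and let $b\to\infty$. Cutting off minimizers for the two wells and translating the second gives

$$
\limsup_{b\to\infty}E\le\min_N\big(E_1(N)+E_2(\eta-N)\big).
$$

In particular, for ground states $\phi_b$, the mass at distance more than $R$ from $\{0,b\}$ is $O(R^{-2})$, uniformly in large $b$. Along a subsequence, $\phi_b$ and $T_b\phi_b$ converge, weakly in $H^1_{\rm loc}$ and strongly in $L^4_{\rm loc}$, to functions $\psi_1$ and $\psi_2$ of total mass $\eta$. By lower semicontinuity, this pair minimizes the sum of the two energies. Thus $\psi_1$ is a ground state for $U_1$ with mass in $I$.

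Passing to the limit in the equation shows that the chemical potentials converge to that of $\psi_1$. The Hessian at $\psi_1$ is negative on some $v\in C_c^\infty$, by density, and $H[v]$ converges along the subsequence. The sequence of ground states was arbitrary, so all of them have $\sigma_0>0$ once $b$ is large. $\square$
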